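# OPEN-LOOP SOLVABILITY OF INDEFINITE STOCHASTIC LINEAR QUADRATIC CONTROL AND A TWO-LEVEL RICCATI EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an indefinite stochastic linear quadratic (LQ) problem on a finite horizon, solvability of the generalized Riccati equation of Ait Rami, Moore, and Zhou is not necessary for the existence of optimal open-loop controls. Without an integrability condition it is not sufficient either. This paper gives an equation whose solvability is both necessary and sufficient. It consists of the generalized Riccati equation, whose solution is now allowed to jump, and a second Riccati equation, whose solution must blow up before each jump. For bounded measurable deterministic data, with no definiteness, convexity, or continuity assumption, this two-level equation is solvable if and only if a square-integrable optimal control exists from every initial time and state. Its least solution gives the value, all optimal controls, and a feedback law for the optimal control of least energy. The blow-up times form a closed well-ordered set, every such set occurs, and the blow-up rate has a sharp lower bound. The equivalence is also proved for bounded random coefficients in a Brownian filtration, when the initial times are stopping times and controls have finite conditional energy.

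**Key words.** stochastic LQ control, indefinite costs, open-loop solvability, generalized Riccati equation, singular feedback, random coefficients

**AMS subject classifications.** 93E20, 49N10

## 1. Introduction.

We study the stochastic linear quadratic (LQ) problem

$$
\begin{array}{ll}
\text{Minimize} & J(s,y;u)=E\Big\{\displaystyle\int_s^T (x'Qx+u'Ru)\,dt+x(T)'Hx(T)\Big\},\\[2mm]
\text{subject to} & dx=(Ax+Bu)\,dt+(Cx+Du)\,dW,\qquad x(s)=y\in\mathbf R^n,
\end{array}\tag{1.1}
$$

where $W$ is a scalar Brownian motion and $u$ is an adapted, square-integrable, $\mathbf R^m$-valued control. No sign is imposed on the symmetric weights $Q,R,H$.

Chen, Li, and Zhou [3] discovered that (1.1) can have a solution even when $R$ is negative. Ait Rami, Moore, and Zhou [2] then asked for a Riccati-type equation that is solvable exactly when (1.1) is. They proposed the generalized Riccati equation (GRE)

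$$
\begin{cases}
\dot P+PA+A'P+C'PC+Q-L'N^\dagger L=0,\qquad P(T)=H,\\
NN^\dagger L=L,\qquad N\ge 0,
\end{cases}\tag{1.2}
$$

with $N=R+D'PD$ and $L=B'P+D'PC$. Their Theorem 5.3 asserts, for continuous data, that (1.2) is solvable if and only if every initial pair has a continuous optimal open-loop control.

Sun, Li, and Yong [6] showed that this assertion is incorrect, because the value function can jump at $T$. What the GRE characterizes, once the condition $N^\dagger L\in L^2$ is added, is the stronger property of *closed-loop* solvability [6, 8]; see [5] for random coefficients. The question of [2] thus returned for open-loop controls.

Several partial answers are known. Open-loop solvability can be tested, for each initial pair, by convexity together with a forward-backward stochastic system, or by boundedness of the optimal controls for the weights $R+\varepsilon I$ as $\varepsilon\downarrow0$ [6, 8]. Wang, Sun, and Yong [9] study feedback representations obtained as limits of the regularized gains. Zhang and Xu [11] modify the terminal weight and then steer the state into a terminal subspace. Their condition is necessary and sufficient for deterministic systems, and sufficient under multiplicative noise. Most recently, Zhang, Yang, and Meng [10] proved, for random coefficients and under a uniform lower bound on the value, that the value matrix satisfies the GRE up to a nonnegative measure. They single out this solution by an infimum over controls, and they test attainment by regularization. To our knowledge, no Riccati equation has been shown to be equivalent to open-loop solvability of (1.1).

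A simple case indicates what such an equation must contain.

*Example* 1.1. Let $T=2$, $n=m=1$, $A=C=D=Q=R=0$, $H=1$, and let $B$ be the indicator of $[0,1)$. The GRE forces both $P\equiv1$ and $BP=0$, so it has no solution. Yet optimal controls exist. For $s<1$ one steers the state to zero by time $1$, and for $s\ge1$ the control has no effect. The value is $P(s)y^2$ and the least energy $E\int u^2dt$ of an optimal control is $\Pi(s)y^2$, where

$$
(P,\Pi)(s)=\Big(0,\frac1{1-s}\Big)\quad(s<1),\qquad (P,\Pi)(s)=(1,0)\quad(s\ge1).
$$

So $P$ jumps at an *interior* time. The jump acts as a constraint on the state. That this constraint can be met is recorded by $\Pi$, which solves a second Riccati equation, $\dot\Pi=B^2\Pi^2$, and blows up before the jump.

We show that this picture is general. We introduce a *two-level Riccati equation* (TRE) for a pair $(P,\Pi)$. It consists of differential equations and one-sided limit conditions, and involves no controls and no regularization. The main result, Theorem 4.4, states that for bounded measurable deterministic data the TRE is solvable if and only if (1.1) has an optimal control for every $(s,y)$. Corollary 5.2 then gives a corrected form of [2, Theorem 5.3], with a sharp constant. Theorem 6.4 extends the equivalence to bounded random coefficients, for a conditional version of the problem. We do not characterize mere finiteness of the value, or solvability at a single initial pair.

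Some ingredients come from earlier work. The regularization is that of [6, 7]. Recovering a gain from the optimal trajectories that start at a basis of $\mathbf R^n$ is an idea of [9]. The cost-free control directions are used to meet a state constraint in [11]. Our blow-up condition is of the type used for minimal supersolutions with a singular terminal value [1, 4], except that here the singular times and subspaces are unknown.

Section 2 defines the TRE. Sections 3 and 4 prove sufficiency and necessity. Section 5 describes the blow-up times, and section 6 treats random coefficients. Examples and concluding remarks are in sections 7 and 8.

## 2. Problem formulation and preliminaries.

**2.1. Notation.** We write $M'$, $M^\dagger$, $\operatorname{Tr}M$, and $|M|$ for the transpose, Moore–Penrose inverse, trace, and operator norm of a matrix. The space of symmetric $n\times n$ matrices is $\mathcal S^n$, and $e_1,\dots,e_n$ is the standard basis of $\mathbf R^n$. In a matrix inequality, $o(1)$ is a scalar multiple of $I$ that tends to zero. For $M\in\mathcal S^n$ put

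$$
\mathcal A(M)=MA+A'M+C'MC,\qquad \mathcal B(M)=B'M+D'MC .
$$

The running cost is $\ell=x'Qx+u'Ru$.

**2.2. Problem formulation.** The filtration $\{\mathcal F_t\}$ satisfies the usual conditions, and $W$ is an $\{\mathcal F_t\}$-Brownian motion. Except in section 6 we make the following assumption.

*Assumption* **(A)**. The functions $A,B,C,D,Q,R$ are deterministic, measurable, and bounded, $H$ is deterministic, and $Q,R,H$ are symmetric.

A control on $[s,T]$ is *admissible* if it is progressively measurable and has finite *energy* $\|u\|^2=E\int_s^T|u|^2dt$. Its state is continuous and satisfies $E\sup_t|x(t)|^2\le c(|y|^2+\|u\|^2)$. Let $V(s,y)$ be the infimum of $J(s,y;u)$ over admissible controls.

**DEFINITION 2.1.** *The LQ problem is* attainable, *or open-loop solvable, if for every $(s,y)\in[0,T)\times\mathbf R^n$ some admissible control achieves $V(s,y)$.*

**2.3. Two-level Riccati equation.** For $P,\Pi\in\mathcal S^n$ with $\Pi\ge0$, set

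$$
\begin{aligned}
&N=R+D'PD,\qquad L=\mathcal B(P),\qquad K=-N^\dagger L,\qquad F=I-N^\dagger N,\\
&\tilde N=I+D'\Pi D,\qquad \tilde L=\mathcal B(\Pi),\qquad \Theta=K-(F\tilde NF)^\dagger(\tilde NK+\tilde L).
\end{aligned}\tag{2.1}
$$

Here $F$ is the orthogonal projection onto $\ker N$. The two equations are

$$
\dot P+\mathcal A(P)+Q-L'N^\dagger L=0,\qquad NN^\dagger L=L,\qquad N\ge0,\tag{2.2}
$$

$$
\dot\Pi+\mathcal A(\Pi)+K'\tilde NK+K'\tilde L+\tilde L'K-(\tilde NK+\tilde L)'(F\tilde NF)^\dagger(\tilde NK+\tilde L)=0.\tag{2.3}
$$

Given two functions $P$ and $\Pi$, we call an interval $[a,b]$ with $a<b$ *regular* if both are absolutely continuous on it and satisfy (2.2)–(2.3) almost everywhere on it.

**DEFINITION 2.2.** *A solution of the TRE is a pair of functions $P,\Pi:[0,T]\to\mathcal S^n$, with $P(T)=H$, $\Pi(T)=0$, and $\Pi\ge0$, such that*

(i) *every $s\in[0,T)$ is the left endpoint of a regular interval;*

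(ii) *for every $\tau\in(0,T]$ and every $k=0,1,2,\dots$, as $t\uparrow\tau$,*

$$
P(t)\le P(\tau)+o(1),\qquad \Pi(t)+kP(t)\ge\Pi(\tau)+kP(\tau)-o(1).\tag{2.4}
$$

Condition (ii) is automatic where $P$ and $\Pi$ are continuous. It lets $P$ jump upward. Since $k$ is arbitrary, it then forces $y'\Pi(t)y\to\infty$ for each $y$ outside the kernel of the jump.

The interiors of the regular intervals cover $[0,T]$ up to a countable set. Indeed, each uncovered point below $T$ is the left endpoint of an open interval of covered points, and these intervals are disjoint. Hence the functions in (2.1) are measurable, and (2.2)–(2.3) hold almost everywhere on $[0,T]$.

**2.4. Some useful lemmas.**

**LEMMA 2.3.** *Suppose $NN^\dagger L=L$ and $\Pi\ge0$. Then $\Theta$ is the only matrix satisfying*

$$
N\Theta+L=0,\qquad F(\tilde N\Theta+\tilde L)=0.\tag{2.5}
$$

*Moreover, $K=(I-F)\Theta$, $L'N^\dagger L=\Theta'N\Theta$, and (2.3) is equivalent to*

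$$
\dot\Pi+\mathcal A(\Pi)+\Theta'\tilde N\Theta+\Theta'\tilde L+\tilde L'\Theta=0.\tag{2.6}
$$

*Proof.* Since $\tilde N\ge I$, the matrix $F\tilde NF$ is positive definite on $\ker N$ and zero on its orthogonal complement. Thus $G=(F\tilde NF)^\dagger$ satisfies

$$
G=FGF,\qquad F\tilde NG=F,\qquad G\tilde NG=G.
$$

Substituting $\Theta=K-G(\tilde NK+\tilde L)$ gives (2.5) and the remaining identities. If $Y$ is the difference of two solutions of (2.5), then $Y=FY$ and $F\tilde NFY=0$, so $Y=0$. □

Given a solution of the TRE and an admissible pair $(x,u)$ starting at time $s$, define

$$
f(t)=E\Big\{\int_s^t\ell\,dr+x(t)'P(t)x(t)\Big\},\qquad
g(t)=E\Big\{\int_s^t|u|^2dr+x(t)'\Pi(t)x(t)\Big\}.\tag{2.7}
$$

**LEMMA 2.4.** *On a regular interval contained in $[s,T]$, the gain $\Theta$ is square integrable, $f$ and $g$ are absolutely continuous, and*

$$
\dot f=E[(u-\Theta x)'N(u-\Theta x)].
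$$

*If $u=\Theta x$ there, then $f$ and $g$ are constant there.*

*Proof.* From (2.6) and $\tilde N\ge I$ we get $|\Theta|^2\le|\dot\Pi+\mathcal A(\Pi)|+2|\tilde L||\Theta|$, so $\Theta\in L^2$. For an absolutely continuous $\mathcal S^n$-valued function $M$, Itô's formula gives

$$
\frac d{dt}E[x'Mx]=E\big[x'(\dot M+\mathcal A(M))x+2u'\mathcal B(M)x+u'D'MDu\big].\tag{2.8}
$$

Take $M=P$ and $M=\Pi$, and use (2.2) and Lemma 2.3. □

The next lemma lets us cross the singular times, however many there are.

**LEMMA 2.5.** *Let $h:[a,b]\to\mathbf R$. Suppose that each $t\in[a,b)$ is the left endpoint of a nondegenerate closed interval on which $h$ is nonincreasing, and that $\liminf_{t\uparrow\tau}h(t)\ge h(\tau)$ for each $\tau\in(a,b]$. Then $h$ is nonincreasing.*

*Proof.* Fix $r\in[a,b)$ and let $\tau=\sup\{t\in[r,b]: h\le h(r)\text{ on }[r,t]\}$. The second hypothesis gives $h(\tau)\le h(r)$. The first then excludes $\tau<b$. □

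## 3. Sufficiency of the TRE.

**THEOREM 3.1.** *Assume* (A), *and let $(P,\Pi)$ solve the TRE. Then the following hold for every $(s,y)\in[0,T)\times\mathbf R^n$.*

(i) *There is exactly one admissible pair starting at $(s,y)$ with $u=\Theta x$.*

(ii) *This pair is optimal, $V(s,y)=y'P(s)y$, and $\|u\|^2\le y'\Pi(s)y$.*

(iii) *The function $P$ has left limits, and an admissible pair is optimal if and only if*

$$
Nu+Lx=0\ \text{ a.e.},\qquad [P(\tau)-P(\tau-)]\,x(\tau)=0\ \text{ a.s. for every }\tau\in(s,T].\tag{3.1}
$$

*Proof. Step 1: a lower bound.* Take any admissible pair. Since $x$ is continuous in mean square, (2.4) implies

$$
\limsup_{t\uparrow\tau}f(t)\le f(\tau),\qquad \liminf_{t\uparrow\tau}(g+kf)(t)\ge(g+kf)(\tau)\tag{3.2}
$$

for $\tau\in(s,T]$ and $k=0,1,\dots$. By Lemma 2.4 and $N\ge0$, Lemma 2.5 applies to $-f$. So $f$ is nondecreasing, and

$$
J(s,y;u)=f(T)\ge f(s)=y'P(s)y.
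$$

*Step 2: the closed loop.* On a regular interval, the equation

$$
dx=(A+B\Theta)x\,dt+(C+D\Theta)x\,dW
$$

has deterministic square-integrable coefficients. For each square-integrable initial state it therefore has a unique solution there, with $E\sup|x|^2<\infty$. In particular, $\Theta x$ has finite energy on that interval.

Two finite-energy solutions starting from $(s,y)$ agree on their common domain. Otherwise, take the last time up to which they agree almost surely, and use a regular interval beginning at that time.

Let $\tau>s$ be the supremum of those $t$ for which a finite-energy solution exists on $[s,t]$. For $t<\tau$, Lemmas 2.4 and 2.5 and (3.2) with $k=0$ give

$$
E\int_s^t|u|^2dr\le g(t)\le g(s)=y'\Pi(s)y .
$$

Thus $u$ has finite energy on $[s,\tau]$, and its state extends the solution to $\tau$. If $\tau<T$, a regular interval beginning at $\tau$ extends it further, which is impossible. This proves (i) and the energy bound.

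*Step 3: optimality.* For this pair, $g+kf$ is constant on regular intervals. By (3.2) and Lemma 2.5,

$$
\|u\|^2+kJ(s,y;u)\le y'\Pi(s)y+k\,y'P(s)y .
$$

Divide by $k$ and let $k\to\infty$. Together with Step 1 this proves (ii).

*Step 4: all optimal controls.* Apply Step 1 with initial time $0$ and $u=0$. Then $X=E[xx']$ solves the linear equation $\dot X=AX+XA'+CXC'$ in $\mathcal S^n$, and $\operatorname{Tr}(PX)$ has left limits because $f$ is monotone. Choose initial states $y$ for which the matrices $yy'$ form a basis of $\mathcal S^n$. The corresponding $X(t)$ are continuous and form a basis for every $t$. Hence $P$ has left limits, and $P(\tau)\ge P(\tau-)$ by (2.4).

An admissible pair is optimal if and only if its function $f$ is constant. By Lemma 2.5, this holds if and only if $f$ is constant on regular intervals and left continuous. The first property means $N(u-\Theta x)=Nu+Lx=0$. For the second, note that

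$$
f(\tau)-f(\tau-)=E\big[x(\tau)'(P(\tau)-P(\tau-))x(\tau)\big].
$$

This proves (iii). □

**COROLLARY 3.2.** *Under* (A), *all solutions of the TRE have the same first component.*

*Proof.* By Theorem 3.1(ii), it is the matrix of the value function. □

## 4. Necessity of the TRE.

**4.1. A regularized problem.** We use the following result of Sun, Li, and Yong [6, section 4], in the form recorded in [9, Theorem 2.7(ii)], applied to the weight $R+\varepsilon I$.

**PROPOSITION 4.1.** *Assume* (A), *and suppose $J(0,0;u)\ge0$ for all admissible $u$. For each $\varepsilon>0$ there is an absolutely continuous $P_\varepsilon:[0,T]\to\mathcal S^n$ such that*

$$
\begin{cases}
\dot P_\varepsilon+\mathcal A(P_\varepsilon)+Q=\Theta_\varepsilon'N_\varepsilon\Theta_\varepsilon,\qquad P_\varepsilon(T)=H,\\
N_\varepsilon:=R+\varepsilon I+D'P_\varepsilon D\ge\varepsilon I,\qquad \Theta_\varepsilon:=-N_\varepsilon^{-1}\mathcal B(P_\varepsilon).
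\end{cases}\tag{4.1}
$$

The cited result needs the hypothesis only for controls adapted to $W$, so it applies to our filtration. If the problem is attainable, the hypothesis holds, because $J(0,0;\cdot)$ is homogeneous of degree two and bounded below.

By (2.8), every admissible pair on $[s,T]$ satisfies, for $t\in[s,T]$,

$$
\begin{aligned}
&E\Big\{\int_t^T(\ell+\varepsilon|u|^2)\,dr+x(T)'Hx(T)-x(t)'P_\varepsilon(t)x(t)\Big\}\\
&\qquad=E\int_t^T(u-\Theta_\varepsilon x)'N_\varepsilon(u-\Theta_\varepsilon x)\,dr .
\end{aligned}\tag{4.2}
$$

**LEMMA 4.2.** *Assume* (A) *and attainability. As $\varepsilon\downarrow0$, $P_\varepsilon$ decreases pointwise to a finite function $P$, and*

$$
\Pi_\varepsilon:=(P_\varepsilon-P)/\varepsilon
$$

*increases pointwise to a finite function $\Pi\ge0$. Moreover,*

$$
y'P(s)y=V(s,y),\qquad y'\Pi(s)y=\min\{\|u\|^2: u\text{ is optimal for }(s,y)\},\tag{4.3}
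$$

*the minimizer in (4.3) is unique, and $(P,\Pi)$ satisfies (2.4).*

*Proof.* Since $\Theta_\varepsilon$ is bounded, (4.2) shows that $y'P_\varepsilon(s)y$ is the minimum of $J(s,y;u)+\varepsilon\|u\|^2$. Call the minimizer $u_\varepsilon$. For any optimal control $u^*$,

$$
V(s,y)\le y'P_\varepsilon(s)y\le V(s,y)+\varepsilon\|u^*\|^2 .
$$

This proves the claims about $P$. Next,

$$
y'\Pi_\varepsilon(s)y=\min_u\big\{\varepsilon^{-1}[J(s,y;u)-V(s,y)]+\|u\|^2\big\}
$$

is nonnegative, increases as $\varepsilon\downarrow0$, and is at most $\|u^*\|^2$. So $\Pi$ exists and $y'\Pi(s)y\le\|u^*\|^2$. The same formula gives

$$
\|u_\varepsilon\|^2\le y'\Pi(s)y,\qquad J(s,y;u_\varepsilon)\le V(s,y)+\varepsilon\,y'\Pi(s)y .
$$

The functional $J(s,y;\cdot)$ is continuous. It is also convex, because its quadratic part $J(s,0;\cdot)$ is nonnegative. Hence a weak cluster point of $u_\varepsilon$ is optimal and has energy at most $y'\Pi(s)y$. This proves (4.3). The minimizer is unique because the optimal controls form a convex set.

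As $t\uparrow\tau$, we have $P(t)\le P_\varepsilon(t)\le P_\varepsilon(\tau)+o(1)$ for each $\varepsilon$. Since $P_\varepsilon(\tau)\to P(\tau)$, the first part of (2.4) follows. Using that part, we obtain for $\varepsilon^{-1}\ge k$

$$
\begin{aligned}
\Pi(t)+kP(t)\ge\Pi_\varepsilon(t)+kP(t)&=\varepsilon^{-1}P_\varepsilon(t)-(\varepsilon^{-1}-k)P(t)\\
&\ge\Pi_\varepsilon(\tau)+kP(\tau)-o(1).
\end{aligned}
$$

Since $\Pi_\varepsilon(\tau)\to\Pi(\tau)$, the second part follows. □

**4.2. Passage to the limit.** Fix $s<T$. Let $(x^i,u^i)$ be the optimal pair of least energy for $(s,e_i)$, and put

$$
X(t)=\sum_{i=1}^nE[x^i(t)x^i(t)'],\qquad t\in[s,T].\tag{4.4}
$$

This function is continuous, and $X(s)=I$.

**LEMMA 4.3.** *Assume* (A) *and attainability. If $X$ is positive definite on $[a,b]\subset[s,T]$, where $a<b$, then $[a,b]$ is regular for the pair of Lemma* 4.2.

*Proof.* Choose $\nu>0$ with $X\ge\nu I$ on $[a,b]$.

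*Step 1: the gains converge.* By (4.3), and (4.2) at $t=s$,

$$
E\int_s^T(u^i-\Theta_\varepsilon x^i)'N_\varepsilon(u^i-\Theta_\varepsilon x^i)\,dr
=\varepsilon\,e_i'[\Pi(s)-\Pi_\varepsilon(s)]e_i=o(\varepsilon).\tag{4.5}
$$

Because $N_\varepsilon\ge\varepsilon I$, this gives $\|u^i-\Theta_\varepsilon x^i\|\to0$. Consequently,

$$
\nu\int_a^b|\Theta_\varepsilon-\Theta_\delta|^2dr\le\sum_i\|(\Theta_\varepsilon-\Theta_\delta)x^i\|^2\to0\qquad(\varepsilon,\delta\to0).
$$

So $\Theta_\varepsilon$ converges in $L^2(a,b)$ to some $\Theta_0$.

*Step 2: $\Pi$ is bounded.* Apply (4.2) to $(x^i,u^i)$ at a time $t\in[a,b]$. Its right side tends to zero by (4.5). Hence

$$
E\Big\{\int_t^T\ell\,dr+x^i(T)'Hx^i(T)\Big\}=E[x^i(t)'P(t)x^i(t)].
$$

Insert this into (4.2), whose right side is nonnegative, and divide by $\varepsilon$:

$$
E[x^i(t)'\Pi_\varepsilon(t)x^i(t)]\le E\int_t^T|u^i|^2dr .\tag{4.6}
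$$

Summing over $i$ gives $\nu|\Pi_\varepsilon(t)|\le\operatorname{Tr}\Pi(s)$. Thus $\Pi_\varepsilon\to\Pi$ boundedly and $P_\varepsilon\to P$ uniformly on $[a,b]$.

*Step 3: the first equation.* It follows that $N_\varepsilon\to N$ and $\mathcal B(P_\varepsilon)\to L$ uniformly on $[a,b]$. Therefore $N\ge0$ and $N\Theta_0+L=0$, which gives $NN^\dagger L=L$. The right side of the differential equation in (4.1) converges in $L^1(a,b)$. Its integrated form then shows that $P$ is absolutely continuous and

$$
\dot P+\mathcal A(P)+Q=\Theta_0'N\Theta_0=L'N^\dagger L.\tag{4.7}
$$

*Step 4: the second equation.* Put

$$
\tilde N_\varepsilon=I+D'\Pi_\varepsilon D,\qquad S_\varepsilon=\tilde N_\varepsilon\Theta_\varepsilon+\mathcal B(\Pi_\varepsilon).
$$

By Steps 1 and 2, $S_\varepsilon\to S:=\tilde N\Theta_0+\tilde L$ in $L^2(a,b)$. We have $N_\varepsilon=N+\varepsilon\tilde N_\varepsilon$ and $\mathcal B(P_\varepsilon)=L+\varepsilon\mathcal B(\Pi_\varepsilon)$. Subtracting $N\Theta_0+L=0$ from $N_\varepsilon\Theta_\varepsilon+\mathcal B(P_\varepsilon)=0$ therefore gives

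$$
N(\Theta_\varepsilon-\Theta_0)=-\varepsilon S_\varepsilon .\tag{4.8}
$$

Since $FN=0$, we get $FS_\varepsilon=0$, and so $FS=0$. By Lemma 2.3, $\Theta_0=\Theta$.

Identity (4.8) also yields

$$
\Theta_\varepsilon'N\Theta_\varepsilon-\Theta'N\Theta=-\varepsilon(S_\varepsilon'\Theta_\varepsilon+\Theta'S_\varepsilon).
$$

Subtract (4.7) from (4.1) and divide by $\varepsilon$ to obtain

$$
\dot\Pi_\varepsilon+\mathcal A(\Pi_\varepsilon)=\Theta_\varepsilon'\tilde N_\varepsilon\Theta_\varepsilon-S_\varepsilon'\Theta_\varepsilon-\Theta'S_\varepsilon .\tag{4.9}
$$

The right side converges in $L^1(a,b)$ to $-\Theta'\tilde N\Theta-\tilde L'\Theta-\Theta'\tilde L$. Hence $\Pi$ is absolutely continuous and satisfies (2.6), which is (2.3). □

**4.3. The equivalence.** We can now prove the main result.

**THEOREM 4.4.** *Under* (A), *the LQ problem has an optimal control for every initial pair if and only if the TRE has a solution.*

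*In that case the pair $(P,\Pi)$ in (4.3) is the* least solution: *every solution has the form $(P,\hat\Pi)$ with $\hat\Pi\ge\Pi$. Its feedback $u=\Theta x$ generates, from every initial pair, the optimal control of least energy.*

*Proof.* Sufficiency is Theorem 3.1. Conversely, suppose the problem is attainable. The pair of Lemma 4.2 has the required terminal values and satisfies (2.4). For each $s<T$, the function (4.4) is positive definite on some $[s,b]$, and this interval is regular by Lemma 4.3. So the pair solves the TRE. The remaining assertions follow by comparing Theorem 3.1(ii) with (4.3). □

## 5. Reset times and the GRE.

Suppose the problem is attainable, and let $(P,\Pi)$ be the least solution. Call $\tau\in(0,T]$ a *reset time* if no interval $[a,\tau]$ is regular. Let $\Sigma$ be the set of reset times, and let $\alpha=\operatorname{ess\,sup}|A|$.

**THEOREM 5.1.** *Assume* (A) *and attainability.*

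(i) *The set $\Sigma$ is closed, well ordered by $<$, and at most countable. An interval $[a,b]$ is regular if and only if $(a,b]\cap\Sigma=\emptyset$.*

(ii) *If $\tau\in\Sigma$, then for every $s\in[0,\tau)$,*

$$
|\Pi(s)|\int_s^\tau|B(t)|^2dt\ \ge\ e^{-2\alpha(\tau-s)}.\tag{5.1}
$$

*In particular, $\tau\in\Sigma$ if and only if $\Pi(s)$ is unbounded as $s\uparrow\tau$.*

*Proof.* (i) If $[a,b]$ is regular, then $(a,b]$ contains no reset time. So each $s<T$ is followed by an interval free of reset times. It follows that $\Sigma$ is at most countable and has no strictly decreasing sequence, and hence is well ordered.

Two adjacent regular intervals have a regular union. Thus each point of $[0,T]\setminus\Sigma$ has a regular neighborhood in $[0,T]$. This shows that $\Sigma$ is closed. If $(a,b]\cap\Sigma=\emptyset$, then compactness covers $[a,b]$ by finitely many regular intervals, so $[a,b]$ is regular.

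(ii) Form $X$ as in (4.4). If $X(\tau)$ were positive definite, Lemma 4.3 would give a regular interval ending at $\tau$. Hence there is $z\ne0$ with $z'x^i(\tau)=0$ a.s. for all $i$. By Theorem 4.4, the optimal pair $(x,u)$ of least energy depends linearly on $y$. Therefore $z'x(\tau)=0$ a.s. for every $y$.

Let $\Psi$ be the transition matrix of $A$. Scale $z$ so that $y=\Psi(\tau,s)'z$ is a unit vector. For this initial state,

$$
0=z'Ex(\tau)=1+\int_s^\tau y'\Psi(s,t)B(t)\,Eu(t)\,dt .
$$

Now use $|\Psi(s,t)|\le e^{\alpha(\tau-s)}$, the Cauchy–Schwarz inequality, and $\|u\|^2\le|\Pi(s)|$. □

When the data are deterministic and the problem is attainable, $P$ thus solves (2.2) off a closed countable set. Whenever the representation of [10] applies to such a problem, its measure is purely atomic.

We can also say what must replace continuity of the controls in [2, Theorem 5.3]. By (4.3), $|\Pi(s)|$ is the energy needed to act optimally from the worst unit initial state.

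**COROLLARY 5.2.** *Under* (A), *the following are equivalent.*

(a) *The GRE (1.2) has an absolutely continuous solution on $[0,T]$ with $N^\dagger L\in L^2(0,T)$.*

(b) *The problem is attainable and, for every $\tau\in(0,T]$,*

$$
\liminf_{s\uparrow\tau}\,|\Pi(s)|\int_s^\tau|B(t)|^2dt<1 .
$$

*The strict inequality cannot be replaced by $\le$. If $B\equiv0$, then* (a) *is equivalent to attainability.*

*Proof.* Under (a), completing the square with (2.8) shows that $u=Kx$ is optimal. Since $K\in L^2$, its energy is at most $c|y|^2$, uniformly in $s$. So $\Pi$ is bounded and (b) holds.

Under (b), inequality (5.1) gives $\Sigma=\emptyset$. Then $[0,T]$ is regular, and $K=(I-F)\Theta\in L^2$ by Lemma 2.4.

In Example 1.1 the lower limit is $1$ at $\tau=1$ and $0$ elsewhere, and (a) fails. □

## 6. Random coefficients.

In this section (A) is replaced by the following.

*Assumption* **(B)**. The filtration is the augmented natural filtration of $W$. The processes $A,B,C,D,Q,R$ are predictable and bounded, $H$ is $\mathcal F_T$-measurable and bounded, and $Q,R,H$ are symmetric.

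Stopping times take values in $[0,T]$, and $E_\sigma=E[\,\cdot\mid\mathcal F_\sigma]$. A progressively measurable control is admissible from $\sigma$ if its conditional energy $E_\sigma\int_\sigma^T|u|^2dt$ is a.s. finite. Its cost $J(\sigma,y;u)$ is defined as in (1.1), with $E_\sigma$ in place of $E$.

The problem is *conditionally attainable* if, for every stopping time $\sigma$ and every $y\in\mathbf R^n$, some admissible control has a cost that is a.s. no larger than that of any other. We do not require the conditional energy to be integrable. That would exclude even Example 1.1, where an optimal control needs energy $y^2/(1-\sigma)$ on $\{\sigma<1\}$.

For an Itô process $dM=\dot M\,dt+Z\,dW$ in $\mathcal S^n$, we now put

$$
\mathcal A(M)=MA+A'M+C'MC+ZC+C'Z,\qquad \mathcal B(M)=B'M+D'MC+D'Z.
$$

With this convention, the bracket on the right of (2.8) is the drift of $x'Mx$, and (2.1)–(2.3) keep their meaning. A stochastic interval $[\sigma,\rho]$ is *proper* if $\rho\ge\sigma$, with $\rho>\sigma$ on $\{\sigma<T\}$.

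**DEFINITION 6.1.** *A solution of the stochastic TRE consists of predictable $\mathcal S^n$-valued processes $P,\Lambda,\Pi,\Gamma$, with $P(T)=H$, $\Pi(T)=0$, and $\Pi\ge0$, such that*

(i) *every stopping time begins a proper interval on which $P$ and $\Pi$ are Itô processes, $dP=\dot P\,dt+\Lambda\,dW$ and $d\Pi=\dot\Pi\,dt+\Gamma\,dW$, satisfying (2.2)–(2.3) almost everywhere;*

(ii) *almost every path satisfies (2.4) for all $\tau$ and $k$;*

(iii) *there are constants $c,c_k$ with $P\le cI$ and $\Pi+kP\ge-c_kI$ for $k=1,2,\dots$.*

The first of the next two lemmas replaces Lemma 2.5. Its part (a) is an instance of the Brézis–Browder ordering principle. The second lemma is a standard type of energy estimate for backward equations.

**LEMMA 6.2.** (a) *Let $\mathcal C$ be a nonempty class of stopping times, closed under limits of increasing sequences. Suppose that for each $\theta\in\mathcal C$ not a.s. equal to $T$ there is $\theta'\in\mathcal C$ with $\theta'\ge\theta$ and $E\theta'>E\theta$. Then $T\in\mathcal C$.*

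(b) *Let $Y$ be a progressively measurable process on $[\sigma,T]$, bounded below by an integrable variable, with $Y(\sigma)$ integrable. Suppose that, a.s., $\liminf_{t\uparrow\tau}Y(t)\ge Y(\tau)$ for all $\tau\in(\sigma,T]$. Suppose also that each stopping time $\theta\ge\sigma$ begins a proper interval on which $Y-Y(\theta)$ is a continuous local martingale plus a nonincreasing process, both starting at zero. Then $EY(T)\le EY(\sigma)$.*

*Proof.* (a) Choose $\theta_{j+1}\ge\theta_j$ in $\mathcal C$ with $E\theta_{j+1}$ within $1/j$ of the supremum over all such choices. The limit belongs to $\mathcal C$ and admits no $\theta'$. So it equals $T$.

(b) Apply (a) to $\{\theta\ge\sigma:EY(\theta)\le EY(\sigma)\}$. Fatou's lemma gives closure under increasing limits. To obtain $\theta'$, stop at the end of the proper interval, or earlier if the local martingale leaves $(-1,1)$. □

**LEMMA 6.3.** *On $[\sigma,\rho]$, let $dY_j=a_j\,dt+Z_j\,dW$ be uniformly bounded, pointwise convergent matrix processes, with $Z_j\in L^2(dt\otimes d\mathbb P)$. Suppose $|a_j|\le h_j^2+h_j|Z_j|$, where $h_j\ge0$ converges in $L^2$. Then $Z_j$ converges in $L^2$.*

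*Proof.* Itô's formula for $\operatorname{Tr}(Y_j'Y_j)$ gives $E\int|Z_j|^2\le c+cE\int(h_j^2+h_j|Z_j|)$. So $(Z_j)$ is bounded in $L^2$. By the Cauchy–Schwarz inequality, $(a_j)$ is then uniformly integrable. The same formula for $Y_j-Y_l$ gives

$$
E\int_\sigma^\rho|Z_j-Z_l|^2dt\le cE|Y_j(\rho)-Y_l(\rho)|^2+cE\int_\sigma^\rho|Y_j-Y_l|(|a_j|+|a_l|)\,dt ,
$$

and the right side tends to zero as $j,l\to\infty$. □

**THEOREM 6.4.** *Under* (B), *the problem is conditionally attainable if and only if the stochastic TRE has a solution. For any solution, the feedback $u=\Theta x$ is optimal from every $(\sigma,y)$, its cost is $y'P(\sigma)y$, and its conditional energy is at most $y'\Pi(\sigma)y$. If solutions exist, there is one for which $y'\Pi(\sigma)y$ is the least conditional energy of an optimal control.*

*Proof.* For a given $\sigma$, we restrict all processes to an event $\Omega_0\in\mathcal F_\sigma$ on which the finite $\mathcal F_\sigma$-measurable quantities in use are bounded. Countably many such events cover $\Omega$. An inequality between expectations that holds for every such $\Omega_0$ gives the corresponding inequality for $E_\sigma$.

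*Sufficiency.* Let $f$ and $g$ now be the processes inside the expectations in (2.7). On the intervals of Definition 6.1(i), the computations of Lemma 2.4 show that $\Theta$ is pathwise square integrable and that $f$ has nonnegative drift. They also show that $f$ and $g$ have zero drift when $u=\Theta x$. By conditions (ii) and (iii), Lemma 6.2(b) applies to $-f$ for every admissible control. Hence $J(\sigma,y;u)\ge y'P(\sigma)y$.

On those intervals the closed-loop equation has a unique continuous solution. Two solutions from $(\sigma,y)$ therefore agree on their common domain, as one sees by applying (i) at the first time they separate.

Let $\mathcal C$ be the class of $\theta\ge\sigma$ such that a solution exists on $[\sigma,\theta]$ and $Eg(\theta)\le Eg(\sigma)$. Along an increasing sequence in $\mathcal C$ the energies are bounded, since $\Pi\ge0$. So the solution extends to the limit time, which lies in $\mathcal C$ by (ii) and Fatou's lemma. A member of $\mathcal C$ can be enlarged by using (i) and stopping $g$ as in Lemma 6.2(b). Thus $T\in\mathcal C$, and $u=\Theta x$ is admissible with the stated energy bound.

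By (iii), $g+kf$ is now bounded below by an integrable variable. Lemma 6.2(b) gives

$$
E_\sigma\int_\sigma^T|u|^2dt+kJ(\sigma,y;u)\le y'[\Pi(\sigma)+kP(\sigma)]y .
$$

Dividing by $k$ and letting $k\to\infty$ proves optimality.

*Necessity, Step 1: the candidate.* As in section 4, $J(0,0;\cdot)\ge0$. Let $\varepsilon$ run through $1,\frac12,\frac13,\dots$. We use the theorem of Sun, Xiong, and Yong [7, Theorem 6.1 and section 5] for uniformly convex costs. It gives a solution of the Riccati equation in (4.1), read with the present convention, with these properties:

- $P_\varepsilon$ is bounded and continuous, and its martingale integrand $\Lambda_\varepsilon$ is in $L^2$;
- $N_\varepsilon$ is uniformly positive definite;
- the feedback $\Theta_\varepsilon$ generates a square-integrable control from every $(\sigma,y)$.

Localization, with dominated and monotone convergence, gives (4.2) with a stopping time $\theta$ in place of $t$ and $E_\theta$ in place of $E$. So $P_\varepsilon$ represents the regularized conditional value and is monotone in $\varepsilon$. For $\delta<\varepsilon$ it follows that $N_\varepsilon\ge N_\delta+(\varepsilon-\delta)I$. Letting $\delta\to0$ gives $N_\varepsilon\ge\varepsilon I$.

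The bounds and monotonicity in the proof of Lemma 4.2 now hold a.s. at each stopping time. By the optional section theorem, outside one null set and for all $t$, we have $P_\varepsilon\downarrow P$ and $\Pi_\varepsilon\uparrow\Pi$ with finite limits. These limits are predictable. The last paragraph of that proof applies to each path and gives (ii). Condition (iii) follows from

$$
P\le P_1,\qquad \Pi+kP\ge\Pi_{1/k}+kP=kP_{1/k}.
$$

On $\Omega_0$, take a weak cluster point of the regularized minimizers. The expected cost and energy on every $\mathcal F_\sigma$-measurable subset of $\Omega_0$ are continuous convex functionals of the control. As in Lemma 4.2, the cluster point is therefore optimal and has conditional energy $y'\Pi(\sigma)y$, which is the least possible. Pasting over a countable partition gives such a control on all of $\Omega$.

*Step 2: a proper interval.* Let $(x^i,u^i)$ be these pairs for $y=e_i$, and set

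$$
X(t)=\sum_ix^i(t)x^i(t)',\qquad M(t)=\sum_iE_t\int_\sigma^T|u^i|^2dr .
$$

Both are continuous on $[\sigma,T]$, the second because the filtration is Brownian. Let $\rho$ be the first time at which the least eigenvalue of $X$ reaches $\frac12$ or $M$ reaches $M(\sigma)+1$, with $\rho=T$ if there is no such time. Then $[\sigma,\rho]$ is proper.

On $\Omega_0$, the expectation of the conditional form of (4.5) is $o(\varepsilon)$, by dominated convergence. As in Step 1 of Lemma 4.3, $\Theta_\varepsilon$ therefore converges to some $\Theta_0$ in $L^2(dt\otimes d\mathbb P)$ on $[\sigma,\rho]$.

For a stopping time $\theta\in[\sigma,\rho]$, the right side of the conditional form of (4.2) tends to zero in $L^1$. The derivation of (4.6) then gives $\operatorname{Tr}[\Pi_\varepsilon(\theta)X(\theta)]\le M(\theta)$. By the section theorem,

$$
|\Pi_\varepsilon|\le2\,(\operatorname{Tr}\Pi(\sigma)+1)\quad\text{on }[\sigma,\rho].
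$$

So, on $[\sigma,\rho]$ and within $\Omega_0$, the processes $P_\varepsilon=P_1-\Pi_1+\varepsilon\Pi_\varepsilon$ are uniformly bounded and converge uniformly to $P$.

*Step 3: the equations.* Put $h_\varepsilon=c(1+|\Theta_\varepsilon|+|\Theta_0|)$ with $c$ large. By (4.1), Lemma 6.3 applies to $P_\varepsilon$. Thus $\Lambda_\varepsilon$ converges in $L^2$ to some $\Lambda$, and the drifts converge in $L^1$. Along a subsequence, both integrals in the equation for $P_\varepsilon$ converge uniformly a.s. Hence $P$ is an Itô process on $[\sigma,\rho]$ satisfying (4.7), with $N\ge0$ and $N\Theta_0+L=0$.

It follows that $\Pi_\varepsilon$ is an Itô process with integrand $\Gamma_\varepsilon=(\Lambda_\varepsilon-\Lambda)/\varepsilon$. The algebraic identities (4.8) and (4.9) hold, with $\Theta_0$ in place of $\Theta$. By (4.9), the drift of $\Pi_\varepsilon$ is bounded in norm by $h_\varepsilon^2+h_\varepsilon|\Gamma_\varepsilon|$. So Lemma 6.3 gives $\Gamma_\varepsilon\to\Gamma$ in $L^2$, and then $S_\varepsilon\to\tilde N\Theta_0+\tilde L$ in $L^2$. As before, (4.8) and Lemma 2.3 give $\Theta_0=\Theta$. Passing to the limit in (4.9) shows that $\Pi$ is an Itô process satisfying (2.6).

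It remains to define $\Lambda$ and $\Gamma$ globally. Apply Lemma 6.2(a) to the class of $\theta$ for which $[0,\theta]$ is covered, up to a $dt\otimes d\mathbb P$-null set, by countably many of the intervals just constructed. This class contains $T$. Hence $\Lambda_\varepsilon$, and then $\Gamma_\varepsilon$, converge in measure on $[0,T]\times\Omega$. Predictable versions of their limits satisfy (i). □

## 7. Examples.

The first example shows that Theorem 5.1(i) describes the possible reset sets completely, even for smooth data and continuous optimal controls.

*Example* 7.1. Let $\Sigma_0\subset(0,T]$ be closed and well ordered. Then $[0,T)$ is partitioned into intervals $[a,b)$, where $a\in\{0\}\cup\Sigma_0$ and $b$ is the next point of $\Sigma_0\cup\{T\}$. Let $\mu$ be the midpoint of such an interval.

Take $n=m=1$, $A=C=D=R=0$, and $H=1$. Choose nonnegative $C^\infty$ functions $Q$ and $B$ such that $Q>0$ exactly on the intervals $(a,\mu)$, and $B>0$ exactly on the intervals $(\mu,b)$ with $b\in\Sigma_0$. Equations (2.2)–(2.3) become

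$$
\dot P=-Q,\qquad BP=0,\qquad \dot\Pi=B^2\Pi^2 .
$$

On an interval $[a,b)$ with $b\in\Sigma_0$ they are solved by

$$
P(t)=\int_t^bQ\,dr,\qquad \Pi(t)=\Big(\int_t^bB^2dr\Big)^{-1}.
$$

If $T\notin\Sigma_0$, use $P(t)=1+\int_t^TQ\,dr$ and $\Pi=0$ on the last interval. Set $(P,\Pi)(T)=(1,0)$.

At each $\tau\in\Sigma_0$, including accumulation points, $P(\tau-)=0<P(\tau)$, and $\Pi(t)\ge(\int_t^\tau B^2dr)^{-1}\to\infty$ as $t\uparrow\tau$. Elsewhere both functions are continuous. So this pair solves the TRE, and the problem is attainable.

Each point of $\Sigma_0$ is a reset time because $P$ jumps there. No other point is, by Theorem 5.1(ii), since the second component of the least solution is bounded by this $\Pi$. Thus $\Sigma=\Sigma_0$.

For $s\in[a,b)$ with $b\in\Sigma_0$, the feedback produces $u(t)=-\Pi(s)B(t)y$ up to time $b$, and zero afterward. This optimal control is continuous, since $B(b)=0$.

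The second example has a controlled diffusion and a control weight that may be negative. It shows that a reset need not involve a jump, and that the first equation alone cannot decide attainability.

*Example* 7.2. Let $T=1$, $n=m=1$, $0<p\le\frac83$, and

$$
A=C=H=0,\quad B=1,\quad D^2=\tfrac34(1-t),\quad Q=p(1+p),\quad R=(1-\tfrac34p)(1-t)^2 .
$$

For every such $p$ the GRE has the smooth solution $P=p(1-t)$, with $N=(1-t)^2$ and $K=-p/(1-t)$. By (2.8),

$$
J(s,y;u)=P(s)y^2+E\int_s^1[(1-t)u+px]^2dt .\tag{7.1}
$$

Put $\gamma=2p-\frac34p^2\ge0$. Under $u=Kx$ we have $Ex(t)^2=y^2[(1-t)/(1-s)]^\gamma$. Using this feedback up to time $1-\eta$, and zero afterward, makes the last term of (7.1) at most $p^2y^2\eta$. Hence $V(s,y)=P(s)y^2$.

The second equation reads

$$
\dot\Pi-\frac{\gamma}{1-t}\,\Pi+\frac{p^2}{(1-t)^2}=0 .
$$

If $\gamma>1$, then $\Pi(t)=p^2/[(\gamma-1)(1-t)]$ for $t<1$, with $\Pi(1)=0$, completes a solution of the TRE. If $\gamma\le1$, then by (7.1) an optimal control would have to equal $Kx$, which has infinite energy for $y\neq0$.

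So the problem is attainable exactly when $\frac23<p<2$. In that case the optimal control is unique and has energy $\Pi(s)y^2$. Thus $\Sigma=\{1\}$, although $P$ is continuous. For $\frac43<p<2$ the weight $R$ is negative on $[0,1)$.

## 8. Conclusion.

For bounded measurable deterministic data, the existence of optimal controls from all initial pairs is equivalent to solvability of the TRE. In its least solution, the first level gives the optimal cost and the second gives the least energy that achieves it. The two are linked at a well-ordered set of reset times, and the GRE with a square-integrable gain is the case in which this set is empty. The equivalence persists for bounded random coefficients in a Brownian filtration, with conditional attainability in place of attainability.

The results require attainability from every initial pair. When it holds only for some pairs, $\Pi$ is infinite in certain directions, and we have not obtained an equation for it in that case.
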